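# When Is the $L_1$ Relaxation of the Sparsity Principle Exact? Sharp Thresholds for Dependent Masked Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity identifies latent Gaussian variables that are randomly masked to zero, however strongly they depend on each other. This guarantee concerns the $L_0$ norm, while the methods built on it constrain the $L_1$ norm of normalized features. We ask when the $L_1$ constraint still identifies the latent variables, and find two sharp thresholds. With independent masks, it does so for every correlation matrix if and only if the activation probability $p$ is at most $1/2$. It does so for every $p$ if the correlation matrix has no eigenvalue below $1/4$, and this constant is optimal. We prove the analogous results for masks of fixed size. For independent masks we also show that the critical eigenvalue is exactly $(1-\frac1{2p})^2$ near both ends of the interval $1/2<p<1$. The first threshold comes from extending Szarek's sharp Khintchine inequality to biased bits and to subsets of fixed size.

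## 1 INTRODUCTION

Causal representation learning (CRL) seeks latent variables that may be dependent. One source of identifiability is that only some of them are active in each observation (Xu et al., 2024). Xu, Lachapelle and Magliacane (2026) describe this situation by a potentially degenerate Gaussian mixture model (pdGMM), observed through a piecewise affine function. They first identify the latent variables up to an affine transformation (AT). An $L_0$ constraint then reduces the ambiguity to permutation and scaling (PS).

Their algorithm replaces $L_0$ by $L_1$ and fixes the scale of the features by batch normalization. Dependence is irrelevant to the $L_0$ argument, but it matters after this replacement. If two variables are strongly correlated, their difference is small whenever both are active. In $L_1$, the difference can then look sparser than either variable. *How much activity, and how much dependence, can the relaxation tolerate?*

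Our contributions are the following:

- We prove sharp comparisons of first and second moments for randomly selected sums of vectors, without assuming symmetry or centering (Thm. 3.1).
- We show that the relaxation tolerates all Gaussian dependence exactly when $p\le 1/2$ for independent masks, and exactly when $k<n/2$ for masks with $k$ active variables out of $n$ (Thm. 3.2).
- We show that it tolerates every activity level when the smallest eigenvalue of the correlation matrix is at least $1/4$, and that no smaller constant works (Thm. 3.3).
- We identify the worst dependence structure (Prop. 3.4) and the exact trade-off between activity and dependence near $p=1/2$ and near $p=1$ (Thm. 3.5).

## 2 PROBLEM SETTING AND BACKGROUND

Let $C\sim N(0,R)$ in $\mathbb R^n$, where $n\ge2$ and $R$ is a positive definite correlation matrix. Up to scaling, this covers every centered non-degenerate linear Gaussian causal model. Let $\delta\in\{0,1\}^n$ be a mask independent of $C$, with active set $S=\{i:\delta_i=1\}$. The latent vector
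$$Z=\delta\odot C$$
is a pdGMM whose components are supported on coordinate subspaces.

We assume $\mathbb P(\delta_i=1)=p\in(0,1)$ for every $i$, and write $q=1-p$. The mask is *independent* if its coordinates are independent. It is *$k$-hot* if $S$ is uniform among the sets of size $k$, where $1\le k<n$; then $p=k/n$. In both cases the $L_0$ constraint takes AT to PS identifiability for every $R$ (Lachapelle et al., 2023; Xu et al., 2024).

We study the same step with $L_1$. We model batch normalization by requiring each feature to have variance one. The standardized ground truth $Z/\sqrt p$ has expected $L_1$ norm $n\sqrt{2p/\pi}$.

**Definition 2.1.** The relaxation is *exact* if the following holds. Whenever $Y=WZ+b$ with $W$ invertible satisfies
$$\operatorname{Var}Y_i=1\ \text{ for all } i,\qquad \mathbb E\|Y\|_1\le n\sqrt{2p/\pi},\tag{1}$$
$Y$ equals $Z$ up to permutation and scaling.

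Equal activation probabilities are needed for such a statement. If $Z_1$ were active less often than $Z_2$, replacing $Z_2$ by $Z_1+\varepsilon Z_2$ and standardizing would lower the $L_1$ norm.

For $w\neq0$ define
$$F(S)=\Big(\sum_{i,j\in S}w_iw_jR_{ij}\Big)^{1/2},\qquad \kappa(w)=\frac{(\mathbb EF)^2}{\mathbb EF^2}.$$
We call $w$ *mixed* if it has at least two nonzero entries. If $w$ has just one, then $\kappa(w)=p$.

**Lemma 2.2.** The relaxation is exact if and only if $\kappa(w)>p$ for every mixed $w$.

*Proof.* Given $S$, the variable $w^\top Z$ has law $N(0,F(S)^2)$. Hence a feature $w^\top Z+b$ of variance one has expected absolute value at least $\sqrt{2\kappa(w)/\pi}$, with equality exactly when $b=0$. If $\kappa>p$ on mixed vectors, (1) forces $b=0$ and a single nonzero entry in each row of $W$. Invertibility then gives PS.

Conversely, let $w$ be mixed with $\kappa(w)\le p$ and $w_i\ne0$. Replacing the $i$-th coordinate of $Z/\sqrt p$ by the standardized $w^\top Z$ gives an invertible, entangled solution of (1). ∎

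## 3 EXACTNESS OF THE $L_1$ RELAXATION

We begin with a moment inequality, and then treat arbitrary dependence, arbitrary activity, and the trade-off between them. The proofs are in App. A.

### 3.1 Moments of randomly selected sums

Choose Euclidean vectors $v_i$ with $\langle v_i,v_j\rangle=w_iw_jR_{ij}$. Then $F=|\sum_i\delta_iv_i|$, so Lemma 2.2 asks for a Khintchine-type inequality with the exact constant.

**Theorem 3.1 (Moment comparison).**

(a) Let the mask be independent, and let $V=v_0+\sum_i\delta_iv_i$ in any normed space. Then
$$(\mathbb E\|V\|)^2\ge\min(p,q)\,\mathbb E\|V\|^2 .$$

(b) Let the mask be $k$-hot, with $n\ge3$ and $k\le n/2$. Let $V=\sum_i\delta_iv_i$ in a Euclidean space, and put $A=\sum_i|v_i|^2$ and $M=\sum_iv_i$. Then
$$(\mathbb E|V|)^2\ge\frac{k^2}{n^2}\Big[|M|^2+\frac{2(n-k)(n-k-1)}{(n-1)^2}\,(A-|M|^2)_+\Big].$$

For the vectors associated with a mixed $w$, with $v_0=0$, inequality (a) is strict when $p\le1/2$, and (b) is strict.

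Equality holds in (a) for $V=\delta_1$ if $p\le1/2$, and for $V=1-\delta_1$ otherwise. At $p=1/2$, part (a) is the theorem of Szarek (1976) and Latała and Oleszkiewicz (1994). The latter's spectral proof uses that the norm is unchanged when all signs are flipped, a symmetry that biased masks lack. We replace the flip by a random move to a mask *disjoint* from the current one.

### 3.2 Identifiability of the latent variables

**Theorem 3.2 (Arbitrary dependence).** The relaxation is exact for every $R$ in each of these cases:

(i) the mask is independent and $p\le1/2$;

(ii) the mask is exchangeable and $|S|<n/2$ almost surely.

It fails for some $R$ if the mask is independent with $p>1/2$, or $k$-hot with $k\ge n/2$ and $n\ge3$.

Below the threshold, no bound on the correlations or the condition number is needed. Above it, we must limit how nearly the variables can cancel.

**Theorem 3.3 (Arbitrary activity).** If $\lambda_{\min}(R)\ge1/4$, the relaxation is exact for every independent mask and every $k$-hot mask. For either family, the statement is false if $1/4$ is replaced by a smaller constant.

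The condition allows all pairwise correlations to equal $3/4$, in any dimension. The proof rests on a deterministic fact: when $R\succeq I/4$, the squared changes in $F(S)$ caused by deleting one active variable sum to at most $F(S)^2$.

Between the two thresholds, it suffices to consider variables with a single common cause. For $0<\lambda<1$, let $R_\lambda=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top$.

**Proposition 3.4 (Worst dependence).** Fix the law of the mask. If the relaxation is exact for $R_\lambda$, it is exact for every correlation matrix $R\succeq\lambda I$.

For independent masks, let $\lambda^*(p)$ be the infimum of the $\lambda>0$ for which the relaxation is exact for all $n$ and all $R\succeq\lambda I$.

**Theorem 3.5 (Trade-off).** For every $p\in(0,1)$,
$$\Big(1-\frac1{2p}\Big)_+^2\ \le\ \lambda^*(p)\ \le\ \frac14 .$$
There is an absolute constant $\eta>0$ such that the first inequality is an equality when $p\le\frac12+\eta$ or $p\ge1-\eta$. For these $p$, the relaxation is exact whenever $\lambda_{\min}(R)\ge(1-\frac1{2p})_+^2$.

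The feature behind the lower bound has a simple meaning. It estimates the common cause from the other variables and subtracts a multiple of the estimate from $Z_1$. The result is small when $Z_1$ is present and large when it is absent. When absence is the rarer event, the $L_1$ norm can prefer this feature to $Z_1$.

## 4 CONSEQUENCES FOR THE TWO-STAGE METHOD

Centered masked Gaussians can violate the genericity assumption of Xu et al. (2026), because all components have Mahalanobis distance zero at the origin. For independent masks, the full-rank component supplies the first stage instead.

**Corollary 4.1.** Let the mask be independent, and suppose that $p\le1/2$ or $\lambda_{\min}(R)\ge1/4$. Let $X=f(Z)$. Suppose that $f:\mathbb R^n\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^n$ are continuous and piecewise affine with finitely many pieces, and that $g\circ f$ is injective. If $Y=g(X)$ is a pdGMM satisfying (1), then $Y$ identifies $Z$ up to PS.

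The simulations of Xu et al. (2026) draw a collection of masks of fixed size, and the $k$-hot law is the population version of that design. Their default activity of 50% is the first level at which the guarantee for arbitrary dependence fails. At their 75% level, smallest eigenvalue $1/4$ suffices, while any value below $1/9$ admits counterexamples in high dimension (App. A.4).

## 5 RELATED WORK

The $L_0$ principle used here is due to Lachapelle et al. (2023) and Xu et al. (2024, 2026). The last two papers use the $L_1$ constraint as an approximation and do not analyze it.

In complete dictionary learning, the global guarantees of Spielman et al. (2012), Sun et al. (2017) and Bai et al. (2019) assume independent coefficient values. Hu and Huang (2023) give a geometric condition for a volume-normalized $L_1$ criterion and verify it for the Bernoulli–Gaussian model. The closest work with dependent values is Wang, Wu and Yu (2020). They normalize the dictionary atoms, characterize when the truth is a sharp *local* minimum, and show that it need not be a global one. We normalize the features and obtain global statements.

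The proof of Thm. 3.1 builds on the spectral method of Latała and Oleszkiewicz (1994), in the operator form of Kwapień, Latała and Oleszkiewicz (1996). Oleszkiewicz (1999) and Havrilla and Tkocz (2021) give sharp comparisons for independent *symmetric* summands, including summands with a large atom at zero. In our setting this corresponds to $R=I$. Zhou (2026) bounds the first moment of Bernoulli sums after integrating over the bias. Ivanisvili and Xie (2026) use the spectral method to find the optimal constant on the middle slice. That is the scalar case $k=n/2$, $M=0$ of Thm. 3.1(b), for which we claim no novelty. Thm. 3.5 uses the stability of Szarek's inequality, due to De, Diakonikolas and Servedio (2016) and sharpened by Xie (2026).

## 6 CONCLUSIONS AND LIMITATIONS

Passing from $L_0$ to $L_1$ preserves identifiability up to half activity for all Gaussian dependence, and at all activity levels when $\lambda_{\min}(R)\ge1/4$. Neither threshold can be improved. We expect $\lambda^*(p)=(1-\frac1{2p})_+^2$ for every $p$, but we have not proved this in the middle of $(1/2,1)$, and our $\eta$ is not explicit.

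The results concern population constraints set at the true sparsity level. They assume centered values, masks independent of the values, and equal activation probabilities. They do not address sampling error or the convergence of an optimizer.

## A Proofs

Inner products of functions of the mask are taken in $L^2$ of its law. Since $R\succ0$, the nonzero vectors $v_i$ associated with $w$ are linearly independent. Note that $\kappa(w)>p$ is equivalent to $\operatorname{Var}F<q\,\mathbb EF^2$.

For independent masks we use the Efron–Stein inequality:
$$\operatorname{Var}F\le pq\sum_i\mathbb E\big(F(S\cup i)-F(S\setminus i)\big)^2=q\,\mathbb E\sum_{i\in S}\big(F(S)-F(S\setminus i)\big)^2.\tag{2}$$

### A.1 Proof of Theorem 3.1

**(a)** Replacing $\delta$ by $1-\delta$ if necessary, assume $p\le1/2$. Put $r=p/q\le1$ and $F=\|V\|$. Let $E_i$ average over $\delta_i$, and define
$$L=\sum_i(I-E_i),\qquad T=\prod_i\big((1+r)E_i-rI\big).$$
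The operator $T$ is Markov: it turns each $1$ into $0$, and each $0$ into $1$ with probability $r$. On the degree-$j$ part of the Fourier expansion for the product measure, $L$ acts as $j$ and $T$ acts as $(-r)^j$.

Since $V$ is affine, $\sum_iE_iV=(n-1)V+\mathbb EV$ and $qTV=\mathbb EV-pV$. Therefore
$$(n-q)V=\sum_iE_iV-qTV.$$
The triangle inequality gives $(n-q)F\le\sum_iE_iF+qTF$, that is,
$$LF\le q(F+TF).\tag{3}$$
Multiply by $F$ and take expectations. Writing $F^{(j)}$ for the degree-$j$ part,
$$\sum_j\big(j-q-q(-r)^j\big)\|F^{(j)}\|_2^2\le0 .$$
The coefficient is $-2q$ for $j=0$, is $2p$ for $j=1$, and is at least $2-2q=2p$ for $j\ge2$. So $p\operatorname{Var}F\le q(\mathbb EF)^2$, which is the claim.

For mixed $w$, say $w_1w_2\ne0$. At $S=\{1\}$, the triangle inequality involves the non-parallel vectors $v_1$ and $v_1+v_2$ with positive weights. So (3) is strict at a point where $F>0$.

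**(b)** Put $F=|V|$. Let $L$ be $1/n$ times the Laplacian of the Johnson graph, which joins $k$-sets that differ by one exchange. Let $T$ average over the $k$-sets disjoint from $S$. These operators have common eigenspaces, indexed by $j=0,\dots,k$, with eigenvalues
$$\ell_j=\frac{j(n+1-j)}n,\qquad \tau_j=(-1)^j\prod_{i=0}^{j-1}\frac{k-i}{n-k-i}.$$
The affine functions of $\delta$ form the eigenspaces $j=0,1$ (Godsil and Meagher, 2016, Ch. 6).

Let $\Pi$ be the projection onto constants, and set
$$\beta=\frac{kn}{(n-k)(n-k-1)},\qquad\alpha=\tau_1-\beta,\qquad c=1-\alpha=\frac{n(n-1)}{(n-k)(n-k-1)}.$$
The operator $c\Pi+\alpha I+\beta L-T$ vanishes for $j=0,1$. It is nonnegative for $j\ge2$, because $\alpha+\beta\ell_j\ge\alpha+\beta\ell_2=\tau_2\ge\tau_j$. Its quadratic form is therefore nonnegative at $F$ and zero at $V$. Subtracting, and using $\langle F,F\rangle=\langle V,V\rangle$,
$$c\big((\mathbb EF)^2-|\mathbb EV|^2\big)\ge\big(\langle F,TF\rangle-\langle V,TV\rangle\big)+\beta\big(\langle V,LV\rangle-\langle F,LF\rangle\big).$$

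The last bracket is nonnegative, since $|F(S)-F(S')|\le|V(S)-V(S')|$ on every edge. For mixed $w$ with $w_1w_2\neq0$ it is positive, by considering an edge that exchanges $1$ and $2$.

Cauchy–Schwarz gives $\langle F,TF\rangle\ge|\langle V,TV\rangle|$, and
$$\langle V,TV\rangle=\frac{k^2}{n(n-1)}\big(|M|^2-A\big).$$
So the first bracket is at least $\frac{2k^2}{n(n-1)}(A-|M|^2)_+$. Since $\mathbb EV=(k/n)M$, the claim follows. ∎

### A.2 Proof of Theorem 3.2

Case (i) follows from Thm. 3.1(a) and Lemma 2.2.

For (ii), let $w$ be mixed. Given $|S|=k\ge1$, the mask is $k$-hot. Put
$$x_k=\frac{n-k}{n-1},\qquad x_*=\frac{n+1}{2(n-1)},\qquad D=(A-|M|^2)_+ .$$
Since $n-k\ge(n+1)/2$, we have $x_k\ge x_*$ and
$$\frac{2(n-k)(n-k-1)}{(n-1)^2}\ge2x_k^2\,\frac{n-1}{n+1}=\frac{x_k^2}{x_*}.$$
Thm. 3.1(b) and a direct expansion give
$$\mathbb E[F\mid k]>\frac kn\sqrt{|M|^2+x_k^2D/x_*},\qquad \mathbb E[F^2\mid k]=\frac kn\big(|M|^2+x_k(A-|M|^2)\big).$$
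Let $\bar x\ge x_*$ be the mean of $x_k$ under the probabilities $k\,\mathbb P(|S|=k)/(np)$. The function $x\mapsto\sqrt{|M|^2+x^2D/x_*}$ is convex, so
$$\frac{\mathbb EF}{p}>\sqrt{|M|^2+\bar x^2D/x_*}\ge\sqrt{|M|^2+\bar xD}\ge\sqrt{\mathbb EF^2/p}.$$
Thus $\kappa(w)>p$.

For the converse take $R=R_\lambda$ with $\lambda\to0$, so that $F\to|\sum_iw_i\delta_i|$. On $k$-hot masks, constants can be represented by $1=\sum_i\delta_i/k$. Each sum below takes values in $\{0,\pm1\}$, so $\kappa$ tends to the probability that it is nonzero.

| Mask | $\sum_iw_i\delta_i$ | Limit of $\kappa$ |
|---|---|---|
| independent, $p>1/2$ | $\delta_1-\delta_2$ | $2pq$ |
| $k$-hot, $k>n/2$ | $1-\delta_1$ | $q$ |
| $k$-hot, $k=n/2\ge2$ | $\delta_1+\delta_2-1$ | $(k-1)/(2k-1)$ |

Each limit is below $p$. ∎

### A.3 Exactness in Theorem 3.3

**Lemma A.1.** Suppose $R\succeq I/4$. For every set $S$,
$$\sum_{i\in S}\big(F(S\setminus i)-F(S)\big)^2\le F(S)^2 .$$
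The inequality is strict if $w$ has two nonzero entries in $S$.

*Proof.* Restrict $w$ and $R$ to $S$. We may assume $\|w\|_2=1$. Write $R=\lambda I+Q$ with $Q\succeq0$; we keep $\lambda$ general for later use. Put
$$c^2=w^\top Qw,\qquad t=|w_i|,\qquad y=\operatorname{sign}(w_i)(Qw)_i,$$
with $c\ge0$. With $F=F(S)$ and $F_{-i}=F(S\setminus i)$, expansion and Cauchy–Schwarz give
$$F^2=c^2+\lambda,\qquad F_{-i}^2=F^2-2ty+(1-2\lambda)t^2,\qquad|y|\le c\sqrt{1-\lambda}.\tag{4}$$

Let $\lambda=1/4$. We claim that $(1-t)F\le F_{-i}\le(1+t)F$. By (4), it suffices that
$$(c^2+\tfrac14)(2+t)-\tfrac t2-\sqrt3\,c\ge0\quad\text{and}\quad(c^2+\tfrac14)(2-t)+\tfrac t2-\sqrt3\,c\ge0 .$$
Both expressions are affine in $t$. At $t=0$ they equal $2c^2-\sqrt3c+\frac12>0$. At $t=1$ they equal $(\sqrt3c-\frac12)^2$ and $(c-\frac{\sqrt3}2)^2$ respectively. So $|F_{-i}-F|\le|w_i|F$, strictly if $0<|w_i|<1$. Square and sum over $i$. ∎

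For independent masks, (2) and Lemma A.1 give $\operatorname{Var}F<q\,\mathbb EF^2$ for mixed $w$.

For $k$-hot masks, let $K$ be a set of size $k+1$, and put $a_i=F(K\setminus i)$ for $i\in K$. Expanding Lemma A.1,
$$2F(K)\sum_ia_i\ge\sum_ia_i^2+kF(K)^2\ge2F(K)\Big(k\sum_ia_i^2\Big)^{1/2}.$$
Thus $(\sum a_i)^2\ge k\sum a_i^2$. This also holds when $F(K)=0$, since then all $a_i$ vanish. Equivalently, the variance $s_K^2$ of $a_i$, for $i$ uniform in $K$, is at most $1/(k+1)$ times its mean square. For mixed $w$ this is strict for some $K$.

The Laplacian of the Johnson graph has spectral gap $n$ for every $1\le k<n$. A uniform edge is obtained by deleting two different elements from a uniform $K$. Hence
$$\operatorname{Var}F\le\frac{k(n-k)}{2n}\cdot\frac{2(k+1)}k\,\mathbb Es_K^2<\frac{n-k}n\,\mathbb EF^2 .$$
This proves exactness. Optimality of $1/4$ is shown next. ∎

### A.4 Counterexamples and proof of Proposition 3.4

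For $R=R_\lambda$, dividing $F$ by $\sqrt{1-\lambda}$ leaves $\kappa$ unchanged and gives
$$F^2=U^2+\mu G^2,\qquad U=\sum_iw_i\delta_i,\quad G^2=\sum_iw_i^2\delta_i,\quad\mu=\frac\lambda{1-\lambda}.\tag{5}$$

**Counterexamples.** Take $w_1=1$ and $w_i=-(1+\mu)/(pn)$ for $i\ge2$. Let $n\to\infty$, with independent masks or with $k$-hot masks and $k=pn$. Then $U\to\delta_1-1-\mu$ and $G\to\delta_1$ in $L^2$. The limit of $F$ is $1+\mu$ when $\delta_1=0$, and $\sqrt\lambda\,(1+\mu)$ when $\delta_1=1$. Therefore
$$\kappa(w)-p\ \longrightarrow\ \frac{(p\sqrt\lambda+q)^2}{p\lambda+q}-p=\frac{q\,(2p\sqrt\lambda-2p+1)}{p\lambda+q}.$$
This is negative when $\sqrt\lambda<1-\frac1{2p}$, which proves the lower bound in Thm. 3.5. Taking $p$ close to $1$ shows that $1/4$ is optimal in Thm. 3.3.

**Proof of Proposition 3.4.** The matrix $Q=(R-\lambda I)/(1-\lambda)$ is positive semidefinite with unit diagonal, and $R$ is the entrywise product of $Q$ and $R_\lambda$. Let $\xi\sim N(0,Q)$. Let $F_\xi$ be the function of Sec. 2 for the vector $w\odot\xi$ and the matrix $R_\lambda$. Then $F(S)^2=\mathbb E_\xi F_\xi(S)^2$.

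If $w$ is mixed, so is $w\odot\xi$ almost surely. Minkowski's inequality and the hypothesis give
$$(\mathbb E_SF)^2\ge\mathbb E_\xi(\mathbb E_SF_\xi)^2>p\,\mathbb E_\xi\mathbb E_SF_\xi^2=p\,\mathbb E_SF^2.\qquad∎$$

### A.5 Proof of Theorem 3.5

The two bounds and the case $p\le1/2$ are already proved. Let $p>1/2$, $\sigma=1-\frac1{2p}$ and $\lambda=\sigma^2$. By Prop. 3.4 we may take $R=R_\lambda$ and use (5).

Suppose the remaining claim fails. Then there is a sequence of triples $(p,n,w)$, with $w$ mixed and with $p\downarrow1/2$ or $p\uparrow1$, such that
$$\Delta:=(\mathbb EF)^2-p\,\mathbb EF^2\le0.$$
We derive a contradiction, passing to subsequences as needed.

**Conditioning on one variable.** Suppose $w$ is scaled so that $w_1=1$. Put
$$U'=U-\delta_1,\qquad G'^2=G^2-\delta_1,\qquad a=\sum_{i\ge2}w_i^2>0 .$$
Let $F_0,F_1$ be the values of $F$ with $\delta_1$ set to $0,1$, and let $m_0,m_1$ be their means. Expanding $\Delta$ gives
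$$\Delta/p=2q\,m_0(m_1-\sigma m_0)-p\operatorname{Var}F_1-q\operatorname{Var}F_0 .\tag{6}$$
Define $H\ge0$ by $H^2=(U'+1+\mu)^2+\mu G'^2$. Since $1-\lambda=1/(1+\mu)$, we have the identity
$$F_1^2-\sigma^2F_0^2=(1-\lambda)H^2 .$$
Applying Cauchy–Schwarz to the square roots of $F_1\mp\sigma F_0$ yields
$$(m_1-\sigma m_0)(m_1+\sigma m_0)\ge(1-\lambda)(\mathbb EH)^2 .\tag{7}$$

#### The limit $p\downarrow1/2$

Write $p=\frac12+\varepsilon$, so that $\sqrt\mu=(2+o(1))\varepsilon$. We use the following theorem of De, Diakonikolas and Servedio (2016). There is an absolute $c_0>0$ such that, for independent uniform signs $\epsilon_i$ and every unit vector $u$ with $u_1\ge u_2\ge\dots\ge0$,
$$\mathbb E\Big|\sum_iu_i\epsilon_i\Big|\ge\frac1{\sqrt2}+c_0\Big\|u-\frac{e_1+e_2}{\sqrt2}\Big\|_2 .$$

First scale $w$ so that $\mathbb EU^2=1$. Then $\|w\|_2^2\le1/(pq)$, and
$$(\mathbb E|U|)^2\le(\mathbb EF)^2\le p\,\mathbb EF^2\to\tfrac12 .$$
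Couple each $\delta_i$, independently, with a fair bit $\tilde\delta_i\le\delta_i$. The variable $\tilde U=\mathbb EU+\sum_iw_i(\tilde\delta_i-\frac12)$ satisfies $\mathbb E(U-\tilde U)^2\le\varepsilon\|w\|_2^2\to0$. Also, $|\tilde U|$ has the law of the absolute value of a random sign sum with coefficients $(\mathbb EU,w_1/2,\dots,w_n/2)$.

By the quoted theorem, two of these coefficients tend to $1/\sqrt2$ in absolute value, and the rest tend to zero in $\ell_2$. Permute the coordinates and rescale so that a large coordinate is $w_1=1$. Then $\|w\|_2$ stays bounded and $\|U-U_0\|_2\to0$, where $U_0$ is one of
$$\delta_1,\qquad\delta_1-1,\qquad\delta_1-\delta_2,\qquad\delta_1+\delta_2-1 .$$

*Case 1: $U_0=\delta_1$.* Write $F=|\delta_1v+V'|$, where $t=|v|=\sqrt{1+\mu}$ and $V'$ is a linear function of the other bits. Then $F_0=|V'|$ and $0<m_0\to0$. Put $x=\langle v,\mathbb EV'\rangle/t$, so $|x|\le m_0$. For large indices,
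$$\mathbb EF\ge p(t+x)+qm_0>0,\qquad\mathbb EF^2=pt^2+2ptx+\mathbb EF_0^2 .$$
Thm. 3.1(a) gives $\mathbb EF_0^2\le m_0^2/q$. Hence
$$\Delta\ge(px+qm_0)^2+2pq\,t\,m_0-pm_0^2/q,$$
which is eventually positive.

*Case 2: $U_0=\delta_1-1$.* Here $m_0\to1$ and $m_1\to0$. Each of $F_0,F_1$ is the distance from the point $(U'+1+\mu,\sqrt\mu\,G',0)$, whose norm is $H$, to a fixed point. So $\operatorname{Var}F_j\le\mathbb EH^2$.

The function $H$ is the norm of an affine function of the mask, so Thm. 3.1(a) gives $(\mathbb EH)^2\ge q\,\mathbb EH^2>0$. By (6) and (7),
$$\Delta/p\ge\mathbb EH^2\Big(\frac{2q^2(1-\lambda)m_0}{m_1+\sigma m_0}-1\Big),$$
which is eventually positive.

*Case 3: $U_0=\delta_1-\delta_2$ or $U_0=\delta_1+\delta_2-1$.* Let $D=U-U_0$, an affine function of $\delta_2,\dots,\delta_n$, and let $d=\|D\|_2\to0$. Put
$$B=\{U_0=0\},\qquad\theta=\mathbb P(B^c)=\tfrac12+O(\varepsilon^2),\qquad x=\mathbb E[U_0D],\qquad y=\mathbb E[F\mathbf 1_B].$$
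On $B^c$ we have $F\ge U_0U=1+U_0D$. Thus
$$\mathbb EF\ge\theta+x+y,\qquad\mathbb EF^2=\theta+2x+d^2+O(\varepsilon^2).$$
Since $|x|\le d$,
$$\Delta\ge\theta(\theta-p)+2(\theta-p)x+2\theta y-O(d^2+\varepsilon^2)=2\theta y-\frac\varepsilon2-O(d^2+\varepsilon^2).$$

We bound $y$ in two ways. Given the other bits, exactly one value of $\delta_1$ produces $B$. So Thm. 3.1(a) gives
$$y\ge q\,\mathbb E|D|\ge q^{3/2}d .$$
Also $|w_2|\to1$, so $\mathbb E[G\mathbf 1_B]\ge\sqrt2/4-o(1)$ for both choices of $U_0$. Hence
$$y\ge\sqrt\mu\,\mathbb E[G\mathbf 1_B]\ge\big(1/\sqrt2-o(1)\big)\varepsilon .$$
These bounds show that $d^2+\varepsilon^2=o(y)$ and $\Delta\ge(1-1/\sqrt2-o(1))\,y>0$.

#### The limit $p\uparrow1$

Now $\lambda\to1/4$ and $\mu\to1/3$. Permute and scale so that $w_1=1=\max_i|w_i|$. We may assume that either $a\ge a_0>0$ or $a\to0$.

*Case 1: $a\ge a_0$.* In the notation of (4), with $c\ge0$ and $0\le t\le1$, define
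$$\psi(\lambda,c,y,t)=\frac{|(1-2\lambda)t-2y|}{F(F+F_{-i})},$$
so that $|F_{-i}-F|=tF\psi$. For $\lambda$ near $1/4$, this function is continuous and tends to zero uniformly as $c\to\infty$. At $\lambda=1/4$, the proof of Lemma A.1 gives $\psi\le1$ for $t>0$, strictly if $t<1$. At $t=0$ we have $\psi=|y|/F^2\le\sqrt3/2$.

By compactness, $\sup\psi\le1+o(1)$ along the sequence. Likewise, there is $\theta<1$ such that eventually $\psi\le\theta$ whenever $t^2\le1/(1+a_0/2)$.

Let $B=\{\delta_1=1,\ G'^2\ge a/2\}$. On $B$, every active coordinate has $w_i^2/G^2\le1/(1+a_0/2)$. So (2) gives
$$\operatorname{Var}F\le q\,\mathbb E\big[F^2\big(\theta^2\mathbf 1_B+(1+o(1))\mathbf 1_{B^c}\big)\big].$$
In particular $F/\|F\|_2\to1$ in $L^2$. Markov's inequality gives $\mathbb P(B^c)\le3q$, so $\mathbb E[F^2\mathbf 1_{B^c}]=o(\mathbb EF^2)$. Therefore $\operatorname{Var}F\le(\theta^2+o(1))\,q\,\mathbb EF^2$, and eventually $\Delta>0$.

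*Case 2: $a\to0$.* Let $z=\mathbb EU'$, and assume that $z$ converges in $[-\infty,\infty]$. Then
$$m_0=|z|+o(1),\qquad m_1=\sqrt{(1+z)^2+\tfrac13}+o(1).$$
Changing $\delta_i$ changes $F_j$ by at most $\sqrt{1+\mu}\,|w_i|$, so (2) gives $\operatorname{Var}F_j=O(qa)$. By (6) and $\Delta\le0$,
$$m_0(m_1-\sigma m_0)=O(a).$$
On the other hand, $\mathbb EG'\ge\mathbb EG'^2/\sqrt a=p\sqrt a$. So both $m_0$ and $\mathbb EH$ are at least $p\sqrt{\mu a}$. It follows that $m_1-\sigma m_0\to0$.

The function $\sqrt{(1+z)^2+1/3}-|z|/2$ vanishes only at $z=-4/3$ and tends to infinity with $|z|$. Hence $z\to-4/3$, $m_0\to4/3$ and $m_1\to2/3$. Now (7) gives
$$2q\,m_0(m_1-\sigma m_0)\ge\frac{2q\,m_0\,\lambda p^2a}{m_1+\sigma m_0}=\big(\tfrac12+o(1)\big)qa .$$

For $i\ge2$, the change in $F_1$ when $\delta_i$ goes from $0$ to $1$ is
$$w_i\cdot\frac{2(1+U'-w_i\delta_i)+(1+\mu)w_i}{F_1|_{\delta_i=1}+F_1|_{\delta_i=0}} .$$
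For $w_i\neq0$ the fraction is at most $\sqrt{1+\mu}$ in absolute value. It tends to $-1/2$ in probability, uniformly in $i$. By (2), $\operatorname{Var}F_1\le(\frac14+o(1))qa$. Finally, $q\operatorname{Var}F_0=O(q^2a)$. Substituting into (6) gives $\Delta/p\ge(\frac14-o(1))qa>0$.

Every case contradicts $\Delta\le0$, which completes the proof. ∎
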